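# Efficient Classification with Instance and Label Dependent Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

If labels are corrupted at an instance dependent rate of at most $\rho$, the statistical price is of order $\rho$, and empirical risk minimization pays no more. This conclusion leaves out computation: the 0-1 loss is hard to minimize, and the guarantee for convex losses grows with the norm of the predictor. We determine the irreducible error of efficient learners that compete with linear predictors, for every Lipschitz loss and every polyhedral noise model, with no assumption on the clean distribution beyond bounded features. It is a single variational quantity $\Gamma$. One pass of a gradient method attains $\Gamma$, and no statistical query algorithm of polynomial cost does better. For the cross-entropy loss with $K$ classes and $\rho>0$,
$$\Gamma=h(\kappa)+(1-\kappa)\log(K-1),\qquad \kappa=\min\Big\{\frac{\rho}{1-\rho},\frac1K\Big\},$$
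where $h$ is the binary entropy. This vanishes with $\rho$ only when $K=2$. With three classes, symmetric instance dependent noise of arbitrarily small rate forces these algorithms to misclassify half of the instances, even when the clean data have arbitrarily small hinge risk.

## 1 Introduction

A classifier is meant to predict true labels, but it is usually trained on labels that contain mistakes. Some instances are mislabeled more often than others, and the learner rarely knows which. A basic problem is to determine how much of the accuracy available from clean data a practical algorithm can retain.

In the *random classification noise* model, all labels are flipped at the same rate (Angluin and Laird, 1988). In the *class-conditional noise* (CCN) model, the corruption is given by a fixed transition matrix. If that matrix is known and invertible, a corrected loss removes the effect of the noise (Natarajan et al., 2013; Patrini et al., 2017).

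In the *instance and label dependent noise* (ILN) model, the matrix varies with the instance. Im and Grigas (2023) studied binary ILN of level $\rho$. They bounded the excess risk of empirical risk minimization (ERM) by an estimation error plus an *irreducible error* proportional to $\rho$, and proved a minimax lower bound of $\rho/16$ for the 0-1 loss. They concluded that more elaborate methods are unnecessary, and asked which further assumptions make learning possible. Zhu et al. (2024) showed that ERM is nearly minimax optimal for many classes as well. Extending Menon et al. (2018), they also identified symmetric noise as the only kind that always preserves the Bayes classifier.

These results do not describe efficient learning. ERM with the 0-1 loss is intractable for linear classifiers. For an $L$-Lipschitz margin loss, with features and weights of norms at most $X_*$ and $W_*$, the irreducible error in the bound of Im and Grigas is $6LX_*W_*\rho$. This is vacuous when the weights are large.

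Sharp computational results are known for two linearly separable classes, where ILN is called Massart noise. Error $\rho+\epsilon$ on the *noisy* labels is achievable in polynomial time (Diakonikolas et al., 2019; Chen et al., 2020; Chandrasekaran et al., 2024). This is optimal for statistical query (SQ) algorithms (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022), and optimal up to a constant factor under a lattice assumption (Diakonikolas et al., 2022). For more classes, robust algorithms are available under Gaussian features (Diakonikolas et al., 2026). The closest multiclass lower bound is that of Diakonikolas et al. (2025), who proved SQ hardness with three classes and CCN. Their transition matrix is singular, so some class is corrupted at rate at least $1/2$.

We determine the irreducible error of efficient SQ learning exactly. It is the largest advantage that a score can have over a constant prediction on the clean label while being *uncorrelated with the noisy label* (Theorems 1 and 2). The formula has three consequences.

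- With two classes, the norm disappears from the irreducible error. For the logistic loss and $\rho\le1/3$, the optimal value is $h(\rho/(1-\rho))$.
- With three or more classes, the irreducible error jumps to a positive constant as soon as $\rho>0$, even for symmetric noise. We also identify exactly which graphs of allowed confusions cause a jump.
- Training can ignore the noise. One predictor of the noisy label is optimal for every loss and noise model after a suitable post-processing.

The main difficulty is the lower bound. It rests on an inequality for polynomials in Gaussian space (Lemma 3).

**Organization.** Section 2 describes the model and defines $\Gamma$. Section 3 gives the algorithms and evaluates $\Gamma$ in examples. Section 4 proves the matching lower bound, and Section 5 discusses what remains open. Deferred proofs are in Appendix A.

## 2 Problem setting

Let $\mathcal X=\{x\in\mathbb R^d:\|x\|\le X_*\}$. The true label $Y$ lies in $\mathcal Y=\{1,\dots,K\}$ and the observed label $\tilde Y$ lies in $\{1,\dots,\tilde K\}$. Let $\Delta$ be the simplex of distributions on observed labels, with vertices $e_j$.

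A *noise model* is a finite set $\mathcal T\subset\mathcal Y\times\Delta$, whose elements we call *types*. We assume that each set $\mathcal T_y=\{t:(y,t)\in\mathcal T\}$ is nonempty. The learner observes $(X,\tilde Y)$, and the distribution of $(X,Y,\tilde Y)$ is restricted only as follows.

**Assumption 2.1.** *For all $(x,y)$, the law of $\tilde Y$ given $X=x$ and $Y=y$ lies in the convex hull of $\mathcal T_y$.*

Equivalently, there is a hidden vector $T\in\mathcal T_Y$ such that $\tilde Y$ has law $T$ given $(X,Y,T)$. CCN is the case where each $\mathcal T_y$ is a single point. ILN of level $\rho$ is the case $\mathcal T_y=\{(1-\rho)e_y+\rho e_j:j\in\mathcal Y\}$. Taking $\tilde K\ne K$ allows partial labels or several annotators.

The learner outputs a possibly randomized predictor $f:\mathcal X\to\mathcal A$ and is charged a loss $\ell_0:\mathcal A\times\mathcal Y\to[0,\infty)$. It competes with the linear scores $x\mapsto Wx$ for $W$ in $\mathcal F=\{W\in\mathbb R^{k\times d}:\|W\|_F\le W_*\}$. These are charged a loss $\ell$, which may equal $\ell_0$ or be a surrogate for it.

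**Assumption 2.2.** *Each $\ell(\cdot,y):\mathbb R^k\to[0,\infty)$ is $L$-Lipschitz.*

Both risks use the true label:
$$\mathcal R_0(f)=\mathbb E\,\ell_0(f(X),Y),\qquad \mathcal R(W)=\mathbb E\,\ell(WX,Y).$$
The noise model, the losses and the accuracy $\epsilon$ are fixed, while $d$ and $B=X_*W_*$ may grow. "Efficient" means polynomial in $d$ and $B$.

For a distribution $\pi$ on $\mathcal Y$, the risk of the best constant prediction is
$$H(\pi)=\inf_{a\in\mathcal A}\sum_y\pi_y\,\ell_0(a,y).$$
This function is concave and continuous. Indeed, an infimum of linear functions is upper semicontinuous, and a finite concave function on a polytope is lower semicontinuous.

A *triple* is a finitely supported random element $(U,Y,T)$ of $\mathbb R^k\times\mathcal T$. Its *value* is $H(\pi)-\mathbb E\,\ell(U,Y)$, where $\pi$ is the law of $Y$. The triple is *uncorrelated* if $\operatorname{Cov}(T,U)=0$. When $\tilde Y$ is drawn from $T$, this says that $\mathbb E[U\mid\tilde Y]$ is constant. We define
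$$\Gamma=\sup\big\{H(\pi)-\mathbb E\,\ell(U,Y)\;:\;(U,Y,T)\text{ is uncorrelated}\big\}.\tag{1}$$
This number is finite, and it depends on neither $d$ nor $B$.

## 3 Risk gap between efficient estimators and linear predictors

This section bounds $\mathcal R_0(\hat f)-\inf_{\mathcal F}\mathcal R$ for efficient estimators $\hat f$.

Choose types $(y_1,t_1),\dots,(y_r,t_r)$ such that $t_1,\dots,t_r$ is a basis for the span of $\bigcup_y\mathcal T_y$. Choose vectors $t_i^*$ with $\langle t_i^*,t_l\rangle=\mathbf 1\{i=l\}$, and put
$$\Lambda=\max_j\sum_i|\langle t_i^*,e_j\rangle|\ge1.$$
If $\tilde K=K$ and labels may be left uncorrupted, we can take $t_i=t_i^*=e_i$ and $\Lambda=1$.

### 3.1 Upper bound analysis

The first step extends (1) to correlated triples, at a linear price.

**Lemma 1.** *For every triple and every $v\in\mathbb R^k$,*
$$H(\pi)-\mathbb E\,\ell(U,Y)\le\Gamma+L\sum_{i=1}^r\big\|\mathbb E[\langle t_i^*,T\rangle(U-v)]\big\|.$$

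Duality turns this into a pointwise inequality.

**Lemma 2.** *Fix $\epsilon>0$. For every $v$ with $\|v\|\le B$, there are a randomized action $\alpha_v$ and a matrix $\Phi_v\in\mathbb R^{k\times\tilde K}$, with columns of norm at most $\Lambda L$, such that*
$$\ell_0(\alpha_v,y)-\ell(u,y)\le\Gamma+\epsilon+\langle\Phi_vt,\,v-u\rangle\qquad\text{for all }(y,t)\in\mathcal T,\ \|u\|\le B.\tag{2}$$
*Given evaluations of $\ell$, they can be computed in time polynomial in $B$.*

Inequality (2) plays the role of the subgradient inequality. Column $j$ of $\Phi_v$ is the direction to use when the current score is $v$ and the observed label is $j$.

Given i.i.d. samples $(x_i,\tilde y_i)_{i\le n}$, start from $W_1=0$ and set
$$W_{i+1}=\Pi_{\mathcal F}\Big(W_i-\frac{W_*}{\Lambda LX_*\sqrt n}\,\Phi_{W_ix_i}e_{\tilde y_i}x_i^\top\Big),$$
where $\Pi$ denotes Euclidean projection. On input $x$, the estimator $\hat f_n$ draws $i$ uniformly from $\{1,\dots,n\}$ and plays $\alpha_{W_ix}$. For separable binary data, updates that are reweighted according to the current score appear in Chen et al. (2020) and Chandrasekaran et al. (2024).

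**Theorem 1.** *Under Assumptions 2.1 and 2.2, the estimator $\hat f_n$ runs in time polynomial in $n$, $d$ and $B$, and*
$$\mathbb E\,\mathcal R_0(\hat f_n)-\inf_{W\in\mathcal F}\mathcal R(W)\le\Gamma+\epsilon+\frac{\Lambda LX_*W_*}{\sqrt n}.$$

The estimation error has the usual order for clean data, and the norms have left the irreducible error.

This estimator uses the noise model during training. At a larger polynomial cost, that can be avoided by multicalibration (Hébert-Johnson et al., 2018), in the manner of omniprediction (Gopalan et al., 2022). We state the result in the SQ model of Kearns (1998). A *query of tolerance $\tau$* is a function $\varphi$ with values in $[-1,1]$. It is answered by any number within $\tau$ of $\mathbb E\,\varphi(X,\tilde Y)$.

**Proposition 1.** *For $\delta\in(0,1)$, there is an SQ algorithm that outputs a map $p:\mathcal X\to\Delta$ without knowing $\mathcal T$, $\ell_0$, $\ell$ or $W_*$. Its running time and inverse tolerance are polynomial in $d$ and $1/\delta$. Under Assumptions 2.1 and 2.2, for every $\epsilon>0$ there is a post-processing $\alpha$, independent of the data, with*
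$$\mathcal R_0(\alpha\circ p)-\inf_{W\in\mathcal F}\mathcal R(W)\le\Gamma+\epsilon+6\delta LB\sum_i\|t_i^*\|.$$

### 3.2 Applications

Take $\tilde K=k=K\ge2$ and $0<\rho<1$. We use the cross-entropy and multiclass hinge losses
$$\ell_{\rm CE}(u,y)=\log\sum_j\exp(u_j-u_y),\qquad \ell_{\rm hinge}(u,y)=\max_j\big(\mathbf 1\{j\ne y\}+u_j-u_y\big).$$

**Example 3.1.** We consider two noise models. In each, $\beta$ is the largest probability of any particular wrong label.

- *Bounded noise* is ILN of level $\rho$, as defined in Section 2. Here $\beta=\rho$.
- *Symmetric noise* has $\mathcal T_y=\{e_y,\ (1-\rho)e_y+\beta\sum_{j\ne y}e_j\}$, with $\beta=\rho/(K-1)$. A corrupted label is uniform over the wrong classes, and only the rate varies.

**Proposition 2.** *In either model of Example 3.1, let $\kappa=\min\{\beta/(1-\rho),1/K\}$.*

*(a) If $\ell_0=\ell=\ell_{\rm CE}$, then $\Gamma=h(\kappa)+(1-\kappa)\log(K-1)$.*

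*(b) If $\ell_0$ is the 0-1 loss and $\ell=\ell_{\rm hinge}$, then $\Gamma=(K-2+\kappa)/(K-1)$.*

*In both cases the supremum in (1) is approached by triples with $\mathbb E\,\ell(U,Y)\to0$.*

For the binary logistic loss, Theorem 1 thus replaces the term $6LX_*W_*\rho$ of Im and Grigas (2023) by $h(\kappa)$, which is of order $\rho\log(1/\rho)$.

Without noise, $\Gamma=0$ for every $K$. Yet as $\rho\downarrow0$, the value in (a) tends to $\log(K-1)$. The cause is a class that is rarer than the noise. Its few mislabeled members can carry scores large enough to cancel all correlation between the scores and the common labels. The next example isolates this mechanism.

**Example 3.2.** Let $G$ be a directed graph on the classes, without loops. Labels may be corrupted only along its edges:
$$\mathcal T_y=\{e_y\}\cup\{(1-\rho)e_y+\rho e_j:(y,j)\in G\}.$$

**Proposition 3.** *In Example 3.2, let $K\ge3$ and $\ell_0=\ell=\ell_{\rm CE}$. If some class has both an incoming and an outgoing edge, then $\Gamma\ge\log2$ for every $\rho>0$. Otherwise $\Gamma\to0$ as $\rho\to0$.*

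## 4 Lower bound analysis

We now show that efficient SQ algorithms cannot improve on $\Gamma$. In the hard distributions, the true label is a function of the instance. This is the most favorable case of the margin and anchor point assumptions used by Im and Grigas (2023). It also means that the noise rate is a function of the instance alone.

**Theorem 2.** *Let Assumption 2.2 hold. Fix an uncorrelated triple $(U,Y,T)$, with $Y$ of law $\pi$, and constants $c,\epsilon>0$. Let $d$ be sufficiently large, $X_*=1$ and $W_*=d$. Consider any randomized algorithm that makes at most $d^c$ queries of tolerance $d^{-c}$ and outputs an arbitrary predictor $\hat f$. Then there are a distribution satisfying Assumption 2.1, in which the true label is a function of $X$, and valid answers to the queries, such that*
$$\inf_{W\in\mathcal F}\mathcal R(W)\le\mathbb E\,\ell(U,Y)+\epsilon\qquad\text{and}\qquad\mathbb E\,\mathcal R_0(\hat f)\ge H(\pi)-\epsilon.$$

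Together with Proposition 1, this shows that the irreducible error of efficient SQ learning is exactly $\Gamma$. Applying it to the triples of Proposition 2(b), where $\kappa>0$, gives the following.

**Corollary 4.1.** *Let $K\ge3$, and let $\rho,\epsilon>0$ be arbitrarily small constants. For every efficient SQ algorithm there is a distribution with symmetric noise of level $\rho$ on which a linear predictor has clean hinge risk at most $\epsilon$, while the algorithm has expected misclassification rate at least $(K-2)/(K-1)$.*

This failure is computational. The noisy error of a classifier $g$ exceeds $\mathbb P(\tilde Y\ne Y)$ by $\mathbb E[T_Y-T_{g(X)}]$, which lies between $1-2\rho$ and $1$ times its clean error. Linear classifiers satisfy uniform convergence with polynomially many samples (Shalev-Shwartz and Ben-David, 2014, Chapter 29). So for $\rho<1/2$, ERM with the 0-1 loss reaches clean error $\epsilon/(1-2\rho)+o(1)$ on the same distributions.

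### 4.1 Proof of Theorem 2

We follow the plan of Diakonikolas and Kane (2022). The features are all monomials of low degree, and the label is hidden from polynomials of much higher degree. Their construction needs to control only the sign of a polynomial. A Lipschitz loss also charges for its magnitude, so we must control it in $L_1$, tails included.

Let $\gamma_D$ be the standard Gaussian measure on $\mathbb R^D$. Let $\nu_D$ be the probability measure whose density with respect to $\gamma_D$ is proportional to $|g_1\cdots g_D|$. Call a set or function *even* if it is invariant under changing the sign of any coordinate. The first lemma says that no even polynomial of degree $O(D)$ can concentrate where $|g_1\cdots g_D|$ does.

**Lemma 3.** *Fix an integer $C\ge1$. For all large $D$ there is an even set $A\subset\mathbb R^D$ with $\nu_D(A^c)=O_C(1/D)$ such that every even polynomial $q$ of degree at most $CD$ satisfies*
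$$\int_A|q|\,d\gamma_D\le\frac14\int|q|\,d\gamma_D.$$

A distribution on a Boolean cube is *$m$-wise uniform* if every nonconstant multilinear monomial of degree at most $m$ has mean zero. Densities on a cube are taken with respect to the uniform measure. By $L_1$ duality, as in Dachman-Soled et al. (2015), Lemma 3 lets us switch a polynomial on or off without changing any moment of low degree.

**Lemma 4.** *For every integer $C\ge1$ and $\eta\in(0,1)$, there are an integer $D$, a cube $\Omega$, a polynomial $p$ of degree $D$ on $\Omega$, a set $E\subset\Omega$ of measure $\tau\in(0,1/2)$, and functions $f_0,f_1\ge0$ such that:*

1. *$1\le|p|\le1+\eta$ on $E$;*
2. *$f_0$ and $\mathbf 1_E+f_1$ are $CD$-wise uniform densities;*
3. *under the uniform measure, $\mathbb E[|p|f_0]\le\eta\tau$ and $\mathbb E[|p|f_1]\le\eta\tau$.*

This switch lets us encode an uncorrelated triple.

**Lemma 5.** *Let $(U,Y,T)$ be an uncorrelated triple in which every type has positive probability. For every integer $C\ge1$ and $\epsilon>0$, there are integers $D,N$, a polynomial map $P:\{\pm1\}^N\to\mathbb R^k$ of degree at most $2D$, and a random $Z\in\{\pm1\}^N$ coupled with $(Y,T)$, such that:*

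1. *if $\tilde Y$ has law $T$ given $(Z,Y,T)$, then $Z$ is $CD$-wise uniform given $\tilde Y$;*
2. *$Y$ is a function of $Z$;*
3. *$\mathbb E\,\ell(P(Z),Y)\le\mathbb E\,\ell(U,Y)+\epsilon$.*

It remains to hide $Z$ among irrelevant bits. The Fourier argument for this step goes back to Blum et al. (1994).

*Proof of Theorem 2.* Mix the triple with a small amount of the triple that has the constant score $\mathbb EU$ and a uniformly random type. The mixture is uncorrelated, and $H(\pi)$ and $\mathbb E\,\ell(U,Y)$ change arbitrarily little. We may therefore assume that every type has positive probability. Apply Lemma 5 with $C>8c$.

Let $m$ be the largest integer with $(Nm+1)^{2D}\le d$. For $\sigma\in\{1,\dots,m\}^N$, define an array $\xi\in\{\pm1\}^{N\times m}$ by setting $\xi_{i,\sigma_i}=Z_i$ and drawing the other entries independently and uniformly. Let $X$ list all multilinear monomials in $\xi$ of degree at most $2D$, divided by $\sqrt d$ and padded with zeros. Call the resulting distribution $\mathcal D_\sigma$.

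This distribution satisfies Assumption 2.1, we have $\|X\|\le1$, and $Y$ is a function of $X$. Also $P(Z)=W_\sigma X$ for a matrix of norm $O(\sqrt d)\le d$. This proves the first inequality.

Let $\mathcal D_0$ give $(Y,\tilde Y)$ the same law, but make $\xi$ uniform and independent of them. For a query $\varphi$, let $\hat\varphi_j$ be the Fourier transform of $\xi\mapsto\varphi(X,j)$. Then
$$\mathbb E_{\mathcal D_\sigma}\varphi-\mathbb E_{\mathcal D_0}\varphi=\sum_j\mathbb P(\tilde Y=j)\sum_{S\ne\emptyset}\mathbb E\Big[\prod_{i\in S}Z_i\,\Big|\,\tilde Y=j\Big]\,\hat\varphi_j\big(\{(i,\sigma_i):i\in S\}\big).\tag{3}$$
Draw $\sigma$ uniformly. By Parseval's identity, the last factor has mean square at most $m^{-|S|}$. Only sets with $|S|>CD$ contribute. Hence (3) has mean absolute value at most $2^Nm^{-CD/2}=O(d^{-C/4})$.

Answer each query with its value under $\mathcal D_0$ whenever that answer is valid. Let $\hat f_0$ be the output when all answers come from $\mathcal D_0$. It does not depend on $\sigma$. Markov's inequality and a union bound give
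$$\mathbb P(\hat f\ne\hat f_0)=O(d^{2c-C/4})=o(1).$$

Truncate $\ell_0$ at the constant $H(\pi)/\min_y\pi_y$. Every action still has mean loss at least $H(\pi)$ under $\pi$. So $\hat f_0$ has truncated risk at least $H(\pi)$ under $\mathcal D_0$. Expansion (3), with $Y$ in place of $\tilde Y$, shows that its truncated risk under $\mathcal D_\sigma$ differs from this by $O(m^{-1/2})$ on average over $\sigma$.

Therefore $\mathbb E\,\mathcal R_0(\hat f)\ge H(\pi)-o(1)$ on average over $\sigma$, and hence for some $\sigma$. ∎

## 5 Conclusion

Formula (1) gives the irreducible error of efficient SQ learning against linear predictors, for every Lipschitz loss and polyhedral noise model. Small noise has a small price when there are two classes. With three or more classes this fails, even for noise that leaves the Bayes classifier unchanged. The formula also tests any proposed restriction on the noise, as Proposition 3 illustrates.

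The lower bound has two limitations. It is unconditional, but it covers only SQ algorithms, and we do not know a reduction from a standard cryptographic assumption. Also, the distributions in Corollary 4.1 have arbitrarily small hinge risk but need not be exactly linearly separable. Our argument does not settle the exactly separable case.

## Appendix A Proofs

### A.1 Proof for Lemma 1

Put $m_i=\mathbb E[\langle t_i^*,T\rangle(U-v)]$. For small $\delta>0$, form a new triple. With probability $1-r\delta$ it is the old one. For each $i$, with probability $\delta$ it equals
$$\big(v-(1-r\delta)m_i/\delta,\ y_i,\ t_i\big).$$
The new triple has $\mathbb E[\langle t_i^*,T\rangle(U-v)]=0$ for all $i$, so $\mathbb E[T(U-v)^\top]=0$. Summing the rows gives $\mathbb EU=v$. Thus it is uncorrelated, and its value is at most $\Gamma$.

Its expected loss exceeds the old one by at most $\sum_i(\delta\,\ell(v,y_i)+L\|m_i\|)$. Let $\delta\to0$ and use the continuity of $H$. ∎

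### A.2 Proof for Lemma 2

By continuity of $H$ and compactness, some finite set $\mathcal A_\epsilon\subset\mathcal A$ contains an $\epsilon/4$-optimal action for every $\pi$. Let $\mathcal N$ be an $\epsilon/(4\Lambda L)$-net of the ball of radius $B$ in $\mathbb R^k$, of size polynomial in $B$.

Consider the following game. The minimizer chooses a distribution $\alpha$ on $\mathcal A_\epsilon$ and vectors $\phi_1,\dots,\phi_r$ of norm at most $L$. The maximizer chooses a distribution of $(U,Y,T)$ on $\mathcal N\times\mathcal T$. With $\Phi=\sum_i\phi_i(t_i^*)^\top$, the payoff is
$$\mathbb E\big[\ell_0(\alpha,Y)-\ell(U,Y)-\langle\Phi T,v-U\rangle\big].$$
The payoff is affine in each strategy, and both strategy sets are compact and convex. By Lemma 1, the best response to any distribution has payoff at most $\Gamma+\epsilon/4$. The minimax theorem gives one pair $(\alpha,\Phi)$ that achieves this against all of $\mathcal N\times\mathcal T$.

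Finding such a pair to accuracy $\epsilon/4$ is a convex program with a constant number of variables and polynomially many constraints. The columns of $\Phi$ have norm at most $\Lambda L$, so passing from $\mathcal N$ to the whole ball costs at most $\epsilon/2$. ∎

### A.3 Proof for Theorem 1

The matrices $G_i=\Phi_{W_ix_i}e_{\tilde y_i}x_i^\top$ have Frobenius norm at most $\Lambda LX_*$. Projected gradient descent from $0$ with step size $\zeta$ satisfies (Zinkevich, 2003)
$$\sum_{i=1}^n\langle G_i,W_i-W\rangle\le\frac{W_*^2}{2\zeta}+\frac\zeta2\sum_{i=1}^n\|G_i\|_F^2\qquad\text{for all }W\in\mathcal F.$$
With our step size, the right side is at most $\Lambda LX_*W_*\sqrt n$.

Sample $i$ is independent of $W_i$, and $\mathbb E[e_{\tilde Y}\mid X,Y,T]=T$. Inequality (2) with $v=W_iX$ and $u=WX$ therefore gives
$$\mathbb E\,\ell_0(\alpha_{W_iX},Y)-\mathcal R(W)\le\Gamma+\epsilon+\mathbb E\langle G_i,W_i-W\rangle.$$
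Average over $i$. ∎

### A.4 Proof for Proposition 1

*Training.* Let $\bar x=(x/X_*,1)$, let $\mathcal N$ be a $\delta$-net of $\Delta$ of polynomial size, and put $\delta'=\delta/|\mathcal N|$. Maintain a map $g:\mathcal X\to\Delta$, initially constant, and let $p$ be its rounding to $\mathcal N$. For each $q\in\mathcal N$, use queries to find $\hat M_q$ within Frobenius distance $\delta'/4$ of
$$M_q=\mathbb E\big[\mathbf 1\{p(X)=q\}(e_{\tilde Y}-g(X))\bar X^\top\big].$$
If some $\|\hat M_q\|_F\ge\delta'$, replace $g(x)$ by $\Pi_\Delta\big(g(x)+\frac12\mathbf 1\{p(x)=q\}\hat M_q\bar x\big)$ and repeat.

Each update lowers $\mathbb E\|e_{\tilde Y}-g(X)\|^2\in[0,2]$ by at least $\langle M_q,\hat M_q\rangle-\frac12\|\hat M_q\|_F^2\ge\delta'^2/4$. So there are at most $8/\delta'^2$ updates. At the end,
$$\sum_q\big\|\mathbb E[\mathbf 1\{p(X)=q\}(T-q)\bar X^\top]\big\|_F\le\tfrac54\delta+\sqrt2\,\delta\le3\delta.\tag{4}$$

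*Post-processing.* Fix $q$. For a triple with $\|U\|\le B$, put $\bar U=(U/B,1)$ and $v=\mathbb EU$. The matrix $\mathbb E[T(U-v)^\top]=\mathbb E[(T-q)(U-v)^\top]$ has norm at most $2B\|\mathbb E[(T-q)\bar U^\top]\|_F$. By Lemma 1, the value of the triple is at most
$$\Gamma+\lambda\|\mathbb E[(T-q)\bar U^\top]\|_F,\qquad\lambda=2LB\sum_i\|t_i^*\|.$$
The minimax argument of Section A.2, with a fine enough net, gives a randomized action $\alpha(q)$ and a matrix $\Psi_q$ with $\|\Psi_q\|_F\le\lambda$ such that
$$\ell_0(\alpha(q),y)-\ell(u,y)\le\Gamma+\epsilon+\langle t-q,\Psi_q\bar u\rangle$$
for all $(y,t)\in\mathcal T$ and $\|u\|\le B$.

Substitute $q=p(X)$ and $u=WX$. Then $\bar u$ is the image of $\bar X$ under a linear contraction. By (4), the last term has mean at most $3\lambda\delta$. ∎

### A.5 Proof for Proposition 2

Let $\pi^*=(\frac{1-\kappa}{K-1},\dots,\frac{1-\kappa}{K-1},\kappa)$. In case (a), $H$ is the Shannon entropy. In case (b), $H(\pi)=1-\max_y\pi_y$. Both claims say that $\Gamma=H(\pi^*)$. For a triple, write $\tilde\pi=\mathbb ET$.

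*Upper bound.* Take an uncorrelated triple. Suppose first that $\tilde\pi_j\le\beta$ for some $j$. Since $\tilde\pi_j\ge(1-\rho)\pi_j$, we get $\min_y\pi_y\le\kappa$. By symmetry and concavity, the value is at most $H(\pi)\le H(\pi^*)$.

Suppose now that $\tilde\pi_j>\beta$ for all $j$. Then $K\beta<1$, so $\beta\le\kappa$. Let $\mathbf 1$ be the all-ones vector. Since $\pi^*\ge\kappa\mathbf 1$, concavity gives
$$H(\pi^*)\ge K\beta\,H(\mathbf 1/K).\tag{5}$$
Put $Q=\tilde\pi+e_Y-T$. This is a probability vector with $Q\ge\tilde\pi-\beta\mathbf 1$, and it satisfies $\mathbb EQ=\pi$ and $\mathbb E\langle Q-e_Y,U\rangle=0$.

In case (a), the Gibbs variational inequality gives
$$\ell_{\rm CE}(U,Y)\ge H(Q)+\langle Q-e_Y,U\rangle.\tag{6}$$
So the value is at most $H(\pi)-\mathbb EH(Q)=\mathbb E\,\mathrm{KL}(Q\|\mathbb EQ)$. Write $Q=(1-K\beta)w+K\beta Q'$, where $w=(\tilde\pi-\beta\mathbf 1)/(1-K\beta)$ is deterministic and $Q'\in\Delta$. By joint convexity, the value is at most
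$$K\beta\,\mathbb E\,\mathrm{KL}(Q'\|\mathbb EQ')\le K\beta\log K.$$

In case (b), we have $\ell_{\rm hinge}(U,Y)\ge1-Q_Y+\langle Q-e_Y,U\rangle$ and $Q_Y\le\tilde\pi_Y+\rho$. So the value is at most
$$\langle\pi,\tilde\pi\rangle+\rho-\max_y\pi_y\le\rho\le(K-1)\beta.$$
In both cases (5) completes the upper bound.

*A separation argument.* Fix a law of full support on the types, and suppose that
$$\tilde\pi\text{ lies in the interior, relative to }\Delta,\text{ of }\operatorname{conv}\bigcup_{y<K}\mathcal T_y.\tag{7}$$
We seek vectors $u_{y,t}$, each having $y$ as its unique largest coordinate, such that
$$\sum_{(y,t)\in\mathcal T}(t-\tilde\pi)\,u_{y,t}^\top=0.\tag{8}$$
Given such vectors, let $U$ equal $s\,u_{y,t}/\mathbb P(y,t)$ on the type $(y,t)$. This triple is uncorrelated, and both losses tend to zero as $s\to\infty$.

If (8) has no solution, its left sides form a convex cone that omits $0$, inside the space of matrices with zero column sums. Separation gives a nonzero functional $M\mapsto\langle\Phi,M\rangle$ on that space that is nonnegative on the cone. Subtracting $\mathbf 1\tilde\pi^\top\Phi$, we may assume that $\tilde\pi^\top\Phi=0$, with $\Phi\ne0$. By homogeneity and continuity,
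$$\langle t,\Phi u\rangle\ge0\qquad\text{whenever }t\in\mathcal T_y\text{ and }u_y=\max_ju_j.\tag{9}$$

Take $u=-e_K$. The functional $t\mapsto\langle t,\Phi u\rangle$ is nonnegative on the hull in (7) and vanishes at its interior point $\tilde\pi$. Hence $\Phi e_K=0$. Now apply (9) to $\pm u+se_K$, for arbitrary $u$ and large $s$. This gives
$$t^\top\Phi=0\qquad\text{for all }t\in\mathcal T_K.\tag{10}$$

*Lower bound.* Give class $K$ a probability $\kappa'$ slightly below $\kappa$, and corrupt it symmetrically at rate $\rho$. Give the other classes equal probabilities and leave them uncorrupted. Then $\tilde\pi_K=(1-\rho)\kappa'<\beta$, and this is the smallest entry of $\tilde\pi$. Perturb the law slightly so that it has full support and $\tilde\pi_1>\dots>\tilde\pi_K$.

Condition (7) holds. For bounded noise, the hull contains every $q\in\Delta$ with $q_K\le\beta$. For symmetric noise, it contains every $q$ with $q_K\le\beta$ and $q_K<\min_{y<K}q_y$, because such a $q$ is a mixture of the vectors $(1-Kq_K)e_y+q_K\mathbf 1$ with $y<K$.

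Suppose that (8) has no solution, and take $\Phi$ as above. In both models the span of $\mathcal T_K$ contains $\mathbf 1$, so $\mathbf 1^\top\Phi=0$ by (10).

Let $u=e_1+\dots+e_j$ with $j<K$, and put $\phi=\Phi u$. Applying (9) to $\pm u$ with $t=e_y$ shows that $\phi_y\ge0$ for $y\le j$ and $\phi_y\le0$ for $y>j$. Choose $\theta\in(\tilde\pi_{j+1},\tilde\pi_j)$. The sum $\sum_y(\tilde\pi_y-\theta)\phi_y$ is zero and has nonnegative terms, so $\phi=0$.

These vectors $u$, together with $e_K$, span $\mathbb R^K$. Thus $\Phi=0$, a contradiction. So (8) has a solution and $\Gamma\ge H(\pi)$. Let $\pi\to\pi^*$. ∎

### A.6 Proof for Proposition 3

Suppose some class has both kinds of edge. Relabel so that $G$ contains $a\to3\to b$ with $a,b\in\{1,2\}$, possibly equal. Use only classes $1,2,3$, their uncorrupted types, and these two edges. Any other classes receive a very negative constant score.

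Take a law of full support on these five types, with nearly all of its mass split equally between $(1,e_1)$ and $(2,e_2)$. Then $\tilde\pi$ is interior to the triangle with vertices $e_1$, $e_2$ and $(1-\rho)e_a+\rho e_3$, so (7) holds with $K=3$.

If (8) had no solution, then by (10) the columns of $\Phi$ would be orthogonal to $e_3$, to $(1-\rho)e_3+\rho e_b$ and to $\tilde\pi$. These vectors span $\mathbb R^3$, which contradicts $\Phi\ne0$. Hence $\Gamma\ge\log2$.

Suppose instead that no class has both kinds of edge, and let $\rho$ be small. For an uncorrelated triple, let $S$ be the set of classes $j$ that have an incoming edge and satisfy $\tilde\pi_j<\sqrt\rho$. Write $t'$ for the vector $t$ with its coordinates in $S$ set to zero. Put
$$q=\tilde\pi'/\|\tilde\pi'\|_1,\qquad Q=e_Y-T'+\|T'\|_1\,q.$$
The vector $Q-e_Y$ is linear in $T$ and has mean zero, so $\mathbb E\langle Q-e_Y,U\rangle=0$.

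Classes in $S$ are never corrupted. So $Y\in S$ has probability at most $K\sqrt\rho$, and in that case $Q=e_Y$. If $Y\notin S$, then $\|T'\|_1\ge1-\rho$, and every $j\ne Y$ with $T'_j>0$ has $T'_j\le\rho$ and $q_j\ge\sqrt\rho$. So $Q\in\Delta$, and $\|Q-\pi\|_1=O(\sqrt\rho)$.

By (6), the value is at most $H(\pi)-\mathbb EH(Q)$, which tends to zero uniformly as $\rho\to0$. Constant scores show that $\Gamma\ge0$. ∎

### A.7 Proof for Lemma 3

By evenness we work on $(0,\infty)^D$. Let $\gamma(t)\propto e^{-t^2/2}$ and $\nu(t)\propto t\gamma(t)$ be the one-dimensional densities on $(0,\infty)$.

The idea is that concentrating like $\nu_D$ at any one small scale costs degree $\Omega(D)$, and that these costs add over scales. Step 1 uses interpolation at squares, as in Špalek (2008). Step 4 is a form of the logarithmic obstruction to fast decreasing polynomials (Ivanov and Totik, 1990).

*Step 1: interpolation.* Put $\lambda_0=1/32$ and $\lambda_i=32(2i-1)$ for $i\ge1$. For $0\le i\le m$, define
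$$c_{m,i}=\prod_{0\le l\le m,\ l\ne i}\frac{1-\lambda_l^2}{\lambda_i^2-\lambda_l^2}.$$
By Lagrange's formula,
$$\sum_{i=0}^mc_{m,i}\lambda_i^{2j}=1\qquad(0\le j\le m).\tag{11}$$
Clearly $0<c_{m,0}<1$. For $i\ge1$ we have $|c_{m,i}|\le w_i/\lambda_i^2$, where
$$w_i=\prod_{1\le l\le m,\ l\ne i}\frac{(2l-1)^2}{4|l-i|(l+i-1)}=\frac{w_1}{2i-1}\prod_{l=1}^{i-1}\frac{m-l}{m+l}\le\frac{w_1}{2i-1}\,e^{-i(i-1)/m}.$$
Also $1/w_1\ge1-\sum_{l\ge2}(2l-1)^{-2}>3/4$. It follows that
$$|c_{m,i}|\le\frac{2e^{-(2i-1)^2/(4m)}}{32^2(2i-1)^3}\quad(i\ge1),\qquad\sum_{i=0}^m|c_{m,i}|\lambda_i\le\frac18.\tag{12}$$

*Step 2: the set $A$.* Let $m$ range over $4,4^2,\dots,4^R$, where $R$ will depend only on $C$. The intervals
$$I_m=\Big(\frac1{128\sqrt m},\frac1{64\sqrt m}\Big]$$
are disjoint, and $\nu(I_m)\ge4c_0/m$ for an absolute constant $c_0>0$. Define
$$a_m(t)=\sum_{i=0}^m\frac{|c_{m,i}|}{\lambda_i}\,\frac{\gamma(t/\lambda_i)}{\gamma(t)}\,\mathbf 1\{t/\lambda_i\in I_m\}.$$
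A change of variables shows that, for $f\ge0$,
$$\int_{I_m}\sum_i|c_{m,i}|f(\lambda_it)\,d\gamma(t)=\int fa_m\,d\gamma.\tag{13}$$
Taking $f(t)=t$ and using (12) gives $\int a_m\,d\nu\le\nu(I_m)/8$.

The term $i=0$ of $a_m$ is at most $32$. In a nonzero term with $i\ge1$, the ratio of densities is at most $e^{(2i-1)^2/(8m)}$, which the exponential in (12) absorbs. For each $i$ and $t$, at most one $m$ contributes. Hence $\sum_ma_m\le33$.

The bounded function $\psi_m=\mathbf 1_{I_m}-4a_m$ has mean at least $2c_0/m$ under $\nu$. Put
$$A=\Big\{g:\ \sum_{j=1}^D\psi_m(g_j)\ge\frac{c_0D}m\ \text{ for all }m\Big\}.$$
Chebyshev's inequality gives $\nu_D(A^c)=O_R(1/D)$.

*Step 3: a weighted contraction.* For real $\theta$, let $s_m=2^{-9}(1-\cos m\theta)$, and define
$$(S_\theta f)(t)=f(t)+\sum_ms_m\mathbf 1_{I_m}(t)\Big(\sum_ic_{m,i}f(\lambda_it)-f(t)\Big).$$
Put $s=\sum_ms_m\mathbf 1_{I_m}\le2^{-8}$, $a=\sum_ms_ma_m\le1/4$ and $\omega=e^{s-4a}\le2$. We have $\omega(1-s)\le e^{-4a}\le1-2a$. So (13) gives
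$$\int\omega\,|S_\theta f|\,d\gamma\le\int\big(\omega(1-s)+2a\big)|f|\,d\gamma\le\int|f|\,d\gamma.$$

Apply this in each coordinate, and normalize so that $\int|q|\,d\gamma_D=1$. Since $\omega=\exp(\sum_ms_m\psi_m)$, the definition of $A$ bounds $\prod_j\omega(g_j)$ from below on $A$. With $c_1=2^{-9}c_0$, we obtain
$$\int_A|S_\theta^{\otimes D}q|\,d\gamma_D\le\exp\Big(-c_1D\sum_m\frac{1-\cos m\theta}m\Big).\tag{14}$$

*Step 4: analytic continuation.* Let
$$F(\theta)=\int_A\operatorname{sgn}(q)\,S_\theta^{\otimes D}q\,d\gamma_D,\qquad\text{so that}\qquad F(0)=\int_A|q|\,d\gamma_D.$$
By (11), $S_\theta$ applied to $t^{2j}$ involves only frequencies $m<j$. Therefore $F$ is an even trigonometric polynomial of degree at most $CD$.

In the variable $z=e^{i\theta}$, the function
$$z^{CD}F(\theta)\exp\Big(c_1D\sum_m\frac{1-z^m}m\Big)$$
is entire. By (14), its modulus is at most $1$ on the unit circle, and hence in the disc. For complex $\theta$ with $x=\operatorname{Im}\theta\in[0,4^{-R}]$, this gives
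$$\log|F(\theta)|\le CDx-c_1D\sum_m\frac{1-e^{-mx}}m\le Dx\Big(C-\frac{c_1R}2\Big).$$

Choose $R\ge2(C+1)/c_1$. Since $F$ is even, $\log|F(\theta)|\le-D|\operatorname{Im}\theta|$ on the circle $|\theta|=4^{-R}$. Subharmonicity of $\log|F|$ now gives
$$F(0)\le\exp\big(-2\cdot4^{-R}D/\pi\big),$$
which is at most $1/4$ for large $D$. ∎

### A.8 Proof for Lemma 4

Under $\nu_D$, the variable $\log|g_1\cdots g_D|$ has variance $O(D)$. By Chebyshev's inequality and the pigeonhole principle, some shell
$$S=\{g:\lambda\le|g_1\cdots g_D|\le(1+\eta)\lambda\}$$
has $\nu_D(S)=\Omega_\eta(D^{-1/2})$. Take $A$ from Lemma 3, and fix $D$ so large that $\nu_D(A^c)<\frac\eta4\nu_D(A\cap S)$. With $p=g_1\cdots g_D/\lambda$ and $E=A\cap S$, we have under $\gamma_D$
$$\mathbb E[|p|\mathbf 1_{A^c}]<\frac\eta2\,\mathbb P(E),\qquad\mathbb E[|q|\mathbf 1_A]<\mathbb E[|q|\mathbf 1_{A^c}].\tag{15}$$
Here $q$ is any nonzero element of the space $\mathcal Q$ of even polynomials of degree at most $CD$.

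*Passing to a cube.* The inequalities are strict and the unit sphere of $\mathcal Q$ is compact. So (15) survives when $A$ is replaced by a close enough even finite union of boxes.

It then survives when each $g_j$ is replaced by the normalized sum of a large block of uniform bits. This follows from the central limit theorem, since $A$ and $S$ have null boundaries and each moment of the sums is bounded. The moment bounds also make the convergence uniform on the unit sphere of $\mathcal Q$.

Let $\Omega$ be the resulting cube, and let $\tau=\mathbb P(E)$. The first inequality in (15) gives $\tau>0$. The second, with $q=1$, gives $\tau<1/2$. Property 1 holds by the definition of $S$.

*Constructing the densities.* Let $A_0=A$ and $A_1=A\setminus E$. By (15), the functional $q\mathbf 1_{A^c}\mapsto\mathbb E[q\mathbf 1_{A_i}]$ is well defined and has norm at most $1$ on a subspace of $L_1$. The Hahn–Banach theorem gives functions $\chi_i$ of $g$ with $|\chi_i|\le1$ and
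$$\mathbb E[q\chi_i\mathbf 1_{A^c}]=\mathbb E[q\mathbf 1_{A_i}]\qquad(q\in\mathcal Q).$$
Averaging over sign changes, we may take each $\chi_i$ to be even. Put $f_i=(1+\chi_i)\mathbf 1_{A^c}$. Property 3 follows from (15).

Both $f_0$ and $\mathbf 1_E+f_1$ integrate every $q\in\mathcal Q$ as the constant $1$ does. By evenness, the same holds for every polynomial in $g$ of degree at most $CD$. Finally, the conditional expectation of a polynomial on $\Omega$ given the block sums is a polynomial in those sums of no larger degree (Minsky and Papert, 1969). This proves property 2. ∎

### A.9 Proof for Lemma 5

Let $v=\mathbb EU$ and $V=U-v$. Each step below raises the expected loss by an arbitrarily small amount, by Assumption 2.2.

*Step 1: matching higher moments.* Monomials of degree at most $C$ are linearly independent on the grid $\mathcal G=\{-C,\dots,C\}^k$. So any list of moments up to degree $C$ is realized by a signed measure on $\mathcal G$ that depends linearly on the list. Rescaling by a large $R$, we obtain signed measures $\sigma_1,\dots,\sigma_r$ on $R\mathcal G$, each of total mass zero, with
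$$\int u^\alpha\,d\sigma_i=\mathbb E[\langle t_i^*,T\rangle V^\alpha]\qquad(1\le|\alpha|\le C).$$
The moments of degree one vanish because the triple is uncorrelated. Hence the atoms of $\sigma_i$ are $O(R^{-2})$.

Let $\upsilon$ be uniform on $R\mathcal G$, let $w_i>0$ be the probability of the type $(y_i,t_i)$, and put $\delta=R^{-3/2}$. Keep $(Y,T)$ unchanged, and with probability $\delta$ redraw $V$ as follows. On the type $(y_i,t_i)$, draw it from
$$\upsilon-\frac{1-\delta}{\delta w_i}\,\sigma_i,$$
which is a probability measure for large $R$. On all other types, draw it from $\upsilon$.

The expected loss of $v+V$ rises by $O(\delta R)=o(1)$. Since $T=\sum_i\langle t_i^*,T\rangle t_i$, the new $V$ satisfies
$$\mathbb E[V^\alpha T]=\delta\Big(\int u^\alpha\,d\upsilon\Big)\mathbb ET\qquad(1\le|\alpha|\le C).$$
So, given any value of $\tilde Y$, the moments of $V$ up to degree $C$ are those of one symmetric law $\bar\upsilon$. This law puts mass $1-\delta$ at the origin and otherwise follows $\upsilon$.

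*Step 2: writing $V$ in bits.* Let $R'$ bound all coordinates of $V$ and of $R\mathcal G$. Given $V$, draw for each coordinate $l$ many independent signs of mean $V_l/R'$. Collect them in $b\in\{\pm1\}^J$, and let $\Psi(b)_l$ be $R'$ times the average of the signs for coordinate $l$. The map $\Psi$ is linear, and $\mathbb E\|\Psi(b)-V\|$ is arbitrarily small for large $J$. Fix such a $J$.

Let $\mu_j$ be the mass function of $b$ given $\tilde Y=j$, and let $\bar\mu$ be its mass function when $V\sim\bar\upsilon$. By Step 1, $\mu_j$ and $\bar\mu$ have the same moments up to degree $C$. Also $\bar\mu(-b)=\bar\mu(b)$.

*Step 3: hiding the bits.* Apply Lemma 4 with $C$ and a small $\eta$. Put $\tau'=2^{-J}\tau$ and $M=\lceil\log(1/\eta)/\tau'\rceil$. Draw an independent geometric index $I\ge1$ with parameter $\tau'$. Given $I$ and $b$, generate $M$ independent slots $(b_i,z_i)\in\{\pm1\}^J\times\Omega$:

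- If $i<I$, the slot has density $\big[\bar\mu(b_i)f_1(z_i)+(1-\bar\mu(b_i))f_0(z_i)\big]/(1-\tau')$.
- If $i=I$, then $z_i$ is uniform on $E$ and $b_i=\operatorname{sgn}(p(z_i))\,b$.
- If $i>I$, the slot has density $f_0(z_i)$.

Condition on $\tilde Y=j$. We claim that a nonconstant multilinear monomial has mean zero if it has degree at most $C$ in each $b_i$ and at most $CD$ in each $z_i$.

Let $i$ be the last slot that the monomial involves. Condition also on the earlier slots and on whether $I<i$. If $I<i$, the claim follows from property 2 of $f_0$. If $I\ge i$, the earlier slots are independent of $b$, so slot $i$ has density
$$\mu_j\big(\operatorname{sgn}(p(z_i))\,b_i\big)\mathbf 1_E(z_i)+\bar\mu(b_i)f_1(z_i)+(1-\bar\mu(b_i))f_0(z_i).$$
Against our monomial, Step 2 allows us to replace the factor $\mu_j(\pm b_i)$ by $\bar\mu(b_i)$. The density becomes
$$\bar\mu(b_i)\,(\mathbf 1_E+f_1)(z_i)+(1-\bar\mu(b_i))\,f_0(z_i).$$
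Under it, $b_i$ is uniform, and $z_i$ is $CD$-wise uniform given $b_i$. This proves the claim.

Define
$$P=v+\sum_{i=1}^Mp(z_i)\Psi(b_i).$$
If $I\le M$, slot $I$ contributes $|p(z_I)|\Psi(b)$. Every other slot has $\mathbb E|p(z_i)|\le2\eta\tau$. Hence
$$\mathbb E\|P-v-\Psi(b)\|\le\big(\eta+(1-\tau')^M+2M\eta\tau\big)\max\|\Psi\|.$$
We have $(1-\tau')^M\le\eta$ and $M\tau\le2^J\log(1/\eta)+1$. Since $J$ and $\Psi$ are already fixed, the bound tends to zero with $\eta$. This proves property 3.

*Step 4: the vector $Z$.* Replace each bit of each $b_i$ by a block of $D$ bits, uniform subject to having that bit as their product. For each class $y$, append a block of $CD+1$ bits, uniform subject to having product $2\cdot\mathbf 1\{Y=y\}-1$. Let $Z$ consist of all these blocks and the $z_i$. Then $P$ has degree at most $2D$ in $Z$, and property 2 holds.

Consider a nonconstant multilinear monomial in $Z$ of degree at most $CD$. If it contains some but not all bits of one of these blocks, it has mean zero given $\tilde Y$. Otherwise it avoids the appended blocks and reduces to a monomial covered by Step 3. This proves property 1. ∎
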